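# Without bounded gradients, bounds and equality constraints are harder together than apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case cost of finding an $\epsilon$-critical point of a smooth nonconvex constrained problem without evaluating its objective is determined, in arbitrarily large dimension. Derivatives are assumed Lipschitz continuous, the constraints uniformly regular, the starting point feasible, and the objective bounded below on the set defined by the bounds. The gradient need only be bounded at the starting point.

Suppose that the constraints are known, that each gradient component carries independent relative Gaussian noise of a fixed level, and that criticality is measured by projection. The optimal number of gradient samples is then of order $\epsilon^{-2}$ for bounds alone (up to a factor $\log(n/\epsilon)$ in dimension $n$), $\epsilon^{-4}$ for equalities alone, and $\epsilon^{-6}$ for both. The last order falls to $\epsilon^{-4}$ if gradients are uniformly bounded. Up to the same logarithm, it also does so if criticality is measured by linear optimization in the Euclidean unit ball. The lower bounds cover all randomized methods and need only one affine equality.

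With exact data, and with constraint evaluations counted, the three orders are $\epsilon^{-2}$, $\epsilon^{-2}$ and $\epsilon^{-3}$. A three-variable example shows that the ADIC algorithm of Bellavia, Gratton, Morini and Toint can fail to converge when gradients are unbounded.

## 1 Introduction

The complexity theory of first-order methods suggests that regular constraints cost little: an $\epsilon$-critical point can be found in $\mathcal O(\epsilon^{-2})$ evaluations, as in the unconstrained case. This paper examines the limits of that picture for the problem

$$
\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathcal X: c(x)=0\},\qquad \mathcal X=\{x\in\mathbb R^n: x_i\ge0 \text{ for } i\in\mathcal I\}. \tag{1}
$$

Here $f$ has gradient $g$, and $c$ takes values in $\mathbb R^m$ and has Jacobian $J$. We speak of *bounds alone* when $m=0$ and of *equalities alone* when $\mathcal I=\emptyset$.

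Bellavia, Gratton, Morini and Toint [3] treat the case $\mathcal I=\{1,\dots,n\}$ with an objective-function-free algorithm called ADIC. Assuming in particular that $g$ is bounded, they prove that the average of criticality plus constraint violation decays like $1/\sqrt{k+1}$. They also observe that relative Gaussian noise on $g$ has little effect on their experiments, and leave the stochastic analysis open.

Two improvements look plausible. No gradient bound is needed for bounds alone [2], so one may hope to remove it. Relative noise leaves the order $\epsilon^{-2}$ intact without constraints [13], so one may hope to turn the experiments into a theorem. We show that no algorithm achieves either improvement with constants independent of the dimension, and we determine what can be achieved instead.

| Data and measure | Bounds alone | Equalities alone | General case |
|---|---|---|---|
| Exact data, either measure | $2$ | $2$ | $3$ |
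| Relative noise, linear-optimization measure $\chi$ | $2^*$ | $4$ | $4^*$ |
| Relative noise, projection measure $\pi$ | $2^*$ | $4$ | $6$ |

*Table 1: Optimal exponent of $1/\epsilon$ under the assumptions of Section 3, with no uniform gradient bound. The first row counts evaluations of $(g,c,J)$. The others count samples of $g$, with $c$ known. A star marks an extra factor $\log(n/\epsilon)$ in the upper bound.*

The reason lies in the multipliers. At a solution, an equality constraint can hold a large gradient in balance, and relative noise on that gradient spills into the tangent space. With equalities alone, the gradient is bounded on level sets because $f$ is bounded below. Bounds remove this protection. By themselves they are harmless, because the signs of the gradient components determine which variables should move. When both types of constraint are present, the multiplier of an equality can grow to order $1/\epsilon$. The table also shows that the two criticality measures of [3], which have the same complexity without noise, can be separated by noise.

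Four earlier lower bounds are close to ours. Carmon, Duchi, Hinder and Sidford [5] prove the unconstrained bound $\Omega(\epsilon^{-2})$. It gives the lower bounds for the entries equal to 2, and we use their function for the entry 3. Arjevani et al. [1] prove $\Omega(\epsilon^{-4})$ for noise of bounded variance. Buzaglo and Kornowski [4] prove a stochastic lower bound for the Frank–Wolfe gap and zero-respecting methods. Fazla, Kaya, Upadhyay and Hashemi [8] obtain $\Omega(\epsilon^{-6})$ without constraints when the variance may grow with the squared distance to the starting point. We use their device of a variable that must travel far before the hard part of the problem is switched on.

In [1, 8], the noise is designed together with the function so as to conceal the next coordinate of a chain. That freedom is not available here, since the noise is Gaussian and fully determined by $f$. Moreover, the variables carrying the large noise in our hardest problem are effectively confined to a set of diameter $\mathcal O(\epsilon)$. We therefore build a different hard function and analyze it by an information inequality in the spirit of [11]. Gratton and Toint [10] report an $\mathcal O(1/\sqrt k)$ rate for a stochastic relative of ADIC. By our results, any dimension-free guarantee of this order for the true criticality measure requires assumptions that exclude the noise considered here.

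Section 2 defines the measures, the oracles and two simple algorithms. Section 3 proves the upper and lower bounds. Section 4 gives the example for ADIC, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. An *absolute* constant depends on no parameter, and all constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ from Section 2 onward are absolute. We write $g_k,c_k,J_k$ for values at $x_k$. The tangent cone of $\mathcal X$ at $x$ is $\mathcal T(x)=\{d: d_i\ge0 \text{ if } i\in\mathcal I \text{ and } x_i=0\}$.

## 2 Measures, oracles and algorithms

For $x\in\mathcal X$, let $\mathcal D(x)=\{d: J(x)d=0,\ x+d\in\mathcal X\}$, and let $d_\pi(x)$ be the projection of $-g(x)$ onto $\mathcal D(x)$. The two measures of [3] are

$$
\chi(x)=\max\{-g(x)^Td: d\in\mathcal D(x),\ \|d\|\le1\},\qquad \pi(x)=\|d_\pi(x)\|, \tag{2}
$$

the first being taken in its Euclidean version. For $\omega\in\{\chi,\pi\}$, a point $x\in\mathcal X$ is *$\epsilon$-critical* if $\omega(x)+\|c(x)\|\le\epsilon$. Our proofs also use

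$$
\gamma(x)=\max\{-g(x)^Td: J(x)d=0,\ d\in\mathcal T(x),\ \|d\|\le1\}.
$$

**Lemma 2.1.** We have $\max[\chi,\pi]\le\gamma$, and the three measures coincide if $\mathcal I=\emptyset$. If $c$ is affine and $g$ is 1-Lipschitz on $\mathcal X$, then $x^+=x+d_\pi(x)$ satisfies $c(x^+)=c(x)$ and $\gamma(x^+)\le2\pi(x)$.

**Proof.** The first claim follows from $\mathcal D(x)\subseteq\mathcal T(x)$ and $g^Td_\pi\le-\|d_\pi\|^2$. If $\mathcal I=\emptyset$, each measure is the norm of the projection of $g$ onto the nullspace of $J$. Finally, optimality of the projection gives $(g(x)+d_\pi(x))^Td\ge0$ whenever $Jd=0$ and $d\in\mathcal T(x^+)$, while $\|g(x^+)-g(x)-d_\pi(x)\|\le2\pi(x)$. $\square$

A *method with budget $N$* queries $N$ points of $\mathcal X$ and then outputs one more. Each point is a measurable function of a random seed and of the earlier answers. The method knows $\mathcal X$, the starting point and all constants. The *complexity* of a class of problems is the least budget with which some method outputs an $\epsilon$-critical point with probability at least $1/2$ on every problem of the class.

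### 2.1 Noisy gradients: two batch variants

In the *noisy model*, $c$ is known and a query at $x$ returns the vector with components

$$
g_i(x)(1+\sigma\xi_i),\qquad i=1,\dots,n. \tag{3}
$$

Here $\sigma\in(0,1]$, and the $\xi_i$ are independent standard Gaussian variables, drawn afresh at each query. This is our reading of the relative noise in [3], where $\sigma$ ranges up to $1/2$.

> **Algorithm 2.1**
>
> **Step 0: Initialization.** A point $x_0\in\mathcal F$ and positive integers $K,B$ are given. Set $k=0$.
>
> **Step 1: Sampling.** Let $\hat g_k$ be the mean of $B$ samples at $x_k$. Define $\|s\|_k=\|s\|$ in the *Euclidean variant*, and $\|s\|_k=\|s\|+\sum_i|\hat g_{k,i}s_i|$ in the *weighted variant*.
>
> **Step 2: Step.** Set $x_{k+1}=x_k+s_k$, where
> $$s_k\in\arg\min\{\hat g_k^Ts+\|s\|_k^2:\ x_k+s\in\mathcal F\}. \tag{4}$$
>
> **Step 3: Loop.** Increase $k$ by one. If $k<K$, return to Step 1. Otherwise output one of $x_1,\dots,x_K$, chosen uniformly at random.

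### 2.2 Exact data: a penalty method

In the *exact model*, $c$ is unknown and a query at $x$ returns $g(x)$, $c(x)$ and $J(x)$. For $\rho\ge0$ we use the classical exact-penalty iteration $x_{k+1}=x_k+s_k$, where

$$
s_k=\arg\min\Big\{g_k^Ts+\rho\|c_k+J_ks\|+\tfrac{1+\rho}{2}\|s\|^2:\ x_k+s\in\mathcal X\Big\}. \tag{5}
$$

### 2.3 Comments

1. The Euclidean variant is a mini-batch projected gradient method, as in [9], and methods of type (5) are analyzed in [7]. Their role here is to show that our lower bounds are attained.
2. Subproblem (4) is convex when $c$ is affine. For nonlinear $c$ it may be expensive, but it uses no gradient samples.
3. The implementation in [3] defines $\chi$ with $\|d\|_\infty\le1$. That measure lies between $\chi$ and $\sqrt n\,\chi$, so our lower bounds for $\chi$ apply to it unchanged.

## 3 Worst-case complexity analysis

We track the dependence on $\epsilon$, on $\sigma$ and on the gradient bound, and give numerical values to all other constants.

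- **AS.0:** $f$ and $c$ are continuously differentiable near $\mathcal X$, and $x_0\in\mathcal F$.
- **AS.1:** $f\ge f(x_0)-1$ on $\mathcal X$, and $\|g(x_0)\|\le2$.
- **AS.2:** $\|g\|\le\kappa_g$ on $\mathcal X$, where $\kappa_g\in[2,\infty]$. The value $\kappa_g=\infty$ means that nothing is assumed.
- **AS.3:** $g$ and $J$ are 1-Lipschitz on $\mathcal X$, and $\|J\|\le2$ on $\mathcal X$.
- **AS.4:** For all $x\in\mathcal X$ and $w\in\mathbb R^m$, some $d\in\mathcal T(x)$ satisfies $J(x)d=w$ and $\|d\|\le\|w\|$.

AS.4 is a uniform Mangasarian–Fromovitz condition, and it implies that the singular values of $J$ are at least one. At $x\in\mathcal F$ it also implies that every $d\in\mathcal T(x)$ with $J(x)d=0$ is tangent to $\mathcal F$ [12].

Every hard problem below satisfies, in addition, the requirement of [3] that the primal criticality measure (recalled in Section 4) dominate $\|c\|$. Indeed, an admissible unit move of one variable changes $c$ by $+1$ or by $-1$, as desired. We do not assume that $c$ is bounded. On the whole orthant this would contradict uniform full rank, as one sees by following the gradient flow of a component of $c$ across a large ball.

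Throughout, $0<\epsilon\le1$.

### 3.1 Upper bounds

We begin with the effect of one iteration of Algorithm 2.1.

**Lemma 3.1.** Suppose that AS.0–AS.4 hold and that $|(\hat g_k-g_k)^Td|\le\delta_k\|d\|_k$ for all $d$. Then

$$
f(x_{k+1})\le f(x_k)+\delta_k^2-\tfrac14\|s_k\|_k^2, \tag{6}
$$

and every $d\in\mathcal T(x_{k+1})$ with $J_{k+1}d=0$ satisfies

$$
-g_{k+1}^Td\le(\delta_k+3\|s_k\|_k)\,\|d\|_k. \tag{7}
$$

**Proof.** Comparing with $s=0$ in (4) gives $\hat g_k^Ts_k\le-\|s_k\|_k^2$. Since $\|\cdot\|\le\|\cdot\|_k$, AS.3 yields $f(x_{k+1})-f(x_k)\le\delta_k\|s_k\|_k-\frac12\|s_k\|_k^2$, which implies (6).

The direction $d$ is tangent to $\mathcal F$ at $x_{k+1}$. Optimality in (4) and the triangle inequality therefore give $\hat g_k^Td+2\|s_k\|_k\|d\|_k\ge0$. Together with $\|g_{k+1}-g_k\|\le\|s_k\|_k$, this gives (7). $\square$

If $\sum_{j\le k}\delta_j^2\le1$, then summing (6) and using AS.1 gives

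$$
f(x_{k+1})\le\inf_{\mathcal X}f+2,\qquad \sum_{j\le k}\|s_j\|_j^2\le8,\qquad \sum_{j\le k}(\delta_j+3\|s_j\|_j)^2\le(1+3\sqrt8)^2\le90. \tag{8}
$$

**Lemma 3.2.** Suppose that AS.0–AS.4 hold, and let $K=\lceil(250/\epsilon)^2\rceil$. Algorithm 2.1 outputs an $\epsilon$-critical point with probability greater than $1/2$ in each of the following cases.

- **(a)** Euclidean variant, either measure, and $B=\lceil4\sigma^2G^2K\rceil$. Here $G=2$ if $\mathcal I=\emptyset$, and $G=\min[\kappa_g,2+\sqrt{8K}]$ otherwise.
- **(b)** Weighted variant, measure $\chi$, and $B=\lceil8\sigma^2K\log(8nK)\rceil$.
- **(c)** Euclidean variant, either measure, $m=0$, and $B=\lceil8\sigma^2\log(8nK)\rceil$.

**Proof.** All iterates are feasible. It suffices to show that $\sum_{k<K}\omega(x_{k+1})^2\le13^2\cdot90$ with probability at least $3/4$. On this event at least three quarters of the iterates are $\epsilon$-critical, and $(3/4)^2>1/2$.

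(a) Put $\delta_k=\|\hat g_k-g_k\|$ and $r_k=\delta_k/\|g_k\|$, with $r_k=0$ if $g_k=0$. Then $\mathbb E[r_k^2]\le\sigma^2/B$. By Markov's inequality, $\sum_{k<K}r_k^2\le G^{-2}$ with probability at least $3/4$.

On this event, we show by induction that $\|g_k\|\le G$. This holds for $k=0$. If it holds up to $k$, then $\sum_{j\le k}\delta_j^2\le1$, so (8) applies and

$$
\|g_{k+1}\|\le2+\sum_{j\le k}\|s_j\|\le2+\sqrt{8K}.
$$

If $\mathcal I=\emptyset$, we also have $\|g_{k+1}\|^2\le2(f(x_{k+1})-\inf f)\le4$. With AS.2, this completes the induction. Now (7) and (8) give $\sum_k\gamma(x_{k+1})^2\le90$.

(b) Write $\hat g_{k,i}=(1+r_{k,i})g_{k,i}$, where $r_{k,i}$ is centered Gaussian with variance $\sigma^2/B$. A union bound shows that all $|r_{k,i}|\le1/(2\sqrt K)$ with probability at least $3/4$. Then $|g_{k,i}|\le2|\hat g_{k,i}|$, so we may take $\delta_k=1/\sqrt K$, and (8) holds.

Let $d$ attain $\chi(x_{k+1})$. Obtain $d^-$ from $d$ by setting to zero the components with $g_{k+1,i}d_i\ge0$. Since $\mathcal X$ is a product of intervals, $x_{k+1}+d^-\in\mathcal X$. Hence

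$$
-2\le f(x_{k+1}+d^-)-f(x_{k+1})\le g_{k+1}^Td^-+\tfrac12 .
$$

As $g_{k+1}^Td\le0$, it follows that

$$
\sum_i|g_{k+1,i}d_i|=g_{k+1}^Td-2g_{k+1}^Td^-\le5,
$$

however large $g_{k+1}$ may be. Using $\|g_{k+1}-g_k\|\le\sqrt8<3$, we obtain $\|d\|_k\le1+\frac32(5+3)=13$. The claim follows from (7) and (8).

(c) With probability at least $3/4$, all $|r_{k,i}|\le1/2$. For each $i$ there are two possibilities. Either $s_{k,i}=-\hat g_{k,i}/2$, and then $|g_{k,i}|\le4|s_{k,i}|$. Or the bound cuts the step short, and then $x_{k+1,i}=0$ and $g_{k,i}>0$. Thus $-g_k^Td\le4\|s_k\|\|d\|$ on $\mathcal T(x_{k+1})$, and $\gamma(x_{k+1})\le5\|s_k\|$.

In both cases $\hat g_{k,i}s_{k,i}\le-2s_{k,i}^2$, so $g_k^Ts_k\le-\frac43\|s_k\|^2$. Each step thus lowers $f$ by at least $\frac56\|s_k\|^2$, and $\sum_k\gamma(x_{k+1})^2\le30$. $\square$

The exact model is handled by a standard argument, which we include for completeness.

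**Lemma 3.3.** Suppose that AS.0–AS.4 hold. Let $G=2$ if $\mathcal I=\emptyset$ and $G=\kappa_g$ otherwise. Take $\rho=0$ if $m=0$, and $\rho=\min[G+1,2/\epsilon]$ otherwise. If $s_k$ is the shortest of the first $\lceil32(1+\rho)/\epsilon^2\rceil$ steps (5), then $\gamma(x_{k+1})+\|c_{k+1}\|\le\epsilon$.

**Proof.** By AS.3 and strong convexity of (5), each step $s_j$ lowers $f+\rho\|c\|$ by at least $\frac{1+\rho}2\|s_j\|^2$. Hence $2(1+\rho)\|s_k\|\le\epsilon/2$ by AS.1. Optimality in (5) and AS.3 provide a subgradient $\lambda$ of $\rho\|\cdot\|$ at $c_k+J_ks_k$ such that

$$
(g_{k+1}+J_{k+1}^T\lambda)^Td\ge-2(1+\rho)\|s_k\|\|d\|\ge-\tfrac\epsilon2\|d\|\qquad\text{for all } d\in\mathcal T(x_{k+1}).
$$

Thus $\gamma(x_{k+1})\le\epsilon/2$, which settles the case $m=0$. If $\rho=2/\epsilon$, the decrease of the penalty function gives $\|c_{k+1}\|\le1/\rho=\epsilon/2$.

Suppose now that $\rho=G+1$. We have $\|g_{k+1}\|\le G$, by AS.2 or because $f(x_{k+1})\le f(x_0)$. Applying AS.4 with $w=-\lambda$ in the last display gives $\|\lambda\|\le G+\epsilon/2<\rho$. Therefore $c_k+J_ks_k=0$ and $\|c_{k+1}\|\le\frac12\|s_k\|^2\le\epsilon/2$. $\square$

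### 3.2 A function with hidden keys

We now turn to lower bounds. The plan is to hide $T$ vectors, called keys, so that every approximate critical point reveals all of them. Each key can be read from the gradient with respect to a small group of variables, which is reused for all keys. The constraints will make precisely these variables noisy.

Let $T$ be an integer exceeding a large absolute constant, and set $p=\lceil16\log(T^3+1)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most $2^pe^{-p/8}$ binary words. Greedy selection (the Gilbert–Varshamov argument) thus gives a set $\mathcal A\subset\{0,p^{-1/2}\}^p$ with at least $e^{p/8}$ elements at mutual distances at least $1/2$. These vectors are nonnegative and have norm at most one. Fix distinct *addresses* $a_1,\dots,a_T\in\mathcal A$. The unknown *keys* are $b=(b_1,\dots,b_T)\in\mathcal A^T$.

Let $\theta$ be the $C^2$ function that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and satisfies $\theta'(1+r)=-30r^2(1-r)^2$ for $r\in[0,1]$. Then $-2\le\theta'\le0$, and $\theta'\le-1$ on $[\frac54,\frac74]$. Define a *well* and a *flag* on $\mathbb R^p$ by

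$$
h(w)=\theta(10\|w\|),\qquad \varphi(w)=\theta(20\|w\|-\tfrac32).
$$

Both vanish for $\|w\|\ge1/5$, and $h=1$ for $\|w\|\le1/10$. The flag passes from $1$ to $0$ in the shell $\frac18\le\|w\|\le\frac7{40}$. Moreover,

$$
w^T\nabla h(w)\le0 \ \text{ everywhere},\qquad w^T\nabla h(w)\le-10\|w\| \ \text{ in the shell}. \tag{9}
$$

We also need three truncations.

- The scalar function $\operatorname{sat}(r)=\int_0^r\theta(r'-2)\,dr'$ is nondecreasing and at most $4$. It equals $r$ for $r\le3$.
- The map $R(w)=\operatorname{sat}(\|w\|)\,w/\|w\|$, with $R(0)=0$, is the identity for $\|w\|\le3$. It satisfies $\|R\|\le4$ and $\|R'\|\le1$.
- The Huber function $H(w)$ equals $\frac12\|w\|^2$ for $\|w\|\le4$ and $4\|w\|-8$ otherwise. It satisfies $w^T\nabla H(w)=\|w\|\min[\|w\|,4]$.

The variables are blocks $u,v,y_1,\dots,y_T\in\mathbb R^p$, and we write $z=(u,v)$. Let $\varphi_b(y)\in[0,1]^T$ have components $\varphi(y_i-b_i)$. For $S\in\{0,1\}^T$ other than the all-ones vector $\mathbf 1$, let $j(S)$ be the position of its first zero. Set

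$$
\begin{aligned}
Q_b(z,y)&=\sum_{S\ne\mathbf 1}\theta\big(5\|\varphi_b(y)-S\|\big)\Big[10^3a_{j(S)}^TR(u)+R(v)^TR(y_{j(S)})\Big],\\
\Phi_b(z,y)&=10^3H(u)+2H(v)+\sum_{i=1}^T\Big[H(y_i)-10^6h(y_i-b_i)\Big]-Q_b(z,y),\\
P_b(z)&=\sum_{j=1}^Th(u-a_j)\,b_j^TR(v).
\end{aligned} \tag{10}
$$

Descent on $\Phi_b-P_b$ works as follows. If $j$ is the first block outside its well, $Q_b$ draws $u$ to the address $a_j$. There the *hint* $P_b$ draws $v$ towards $b_j$, and $Q_b$ makes $y_j$ follow $v$ until it falls into its well.

The terms of $Q_b$ have pairwise disjoint supports, and so do those of $P_b$. Since $\|\nabla h\|\le20$ and $\|\nabla\varphi\|\le40$, we obtain

$$
\begin{gathered}
|P_b|\le4,\quad \|\nabla_uP_b\|\le80,\quad \|\nabla_vP_b\|\le1,\quad \|\nabla_uQ_b\|\le10^3,\quad \|\nabla_vQ_b\|\le4,\\
\|\nabla_{y_i}Q_b\|\le4+10\cdot40\cdot4016<2\cdot10^6.
\end{gathered} \tag{11}
$$

The next lemma shows that descent cannot stall before all keys are found.

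**Lemma 3.4.** Let $\zeta\in[0,1]$ be a constant and $\Psi=\Phi_b-\zeta P_b$. For a block $w\in\{u,v,y_1,\dots,y_T\}$ and a target $a\in\mathcal A\cup\{0\}$, consider the inequality

$$
(w-a)^T\nabla_w\Psi\le\tfrac1{20}\|w-a\|. \tag{12}
$$

1. If (12) holds for $(w,a)=(u,0)$ and $(v,0)$, then $\|u\|\le1.1$ and $\|v\|\le2.6$, so $\|z\|<3$.
2. If $\zeta=1$ and (12) holds for all blocks and targets, then $\|y_i-b_i\|<1/8$ for every $i$.

**Proof.** By (11), the two inequalities in the first statement give

$$
10^3\min[\|u\|,4]\le10^3+80+\tfrac1{20},\qquad 2\min[\|v\|,4]\le4+1+\tfrac1{20},
$$

which proves it. In particular, $R$ is the identity near $u$ and near $v$.

For the second statement, suppose that some $y_i-b_i$ lies in the shell. By (9) and (11),

$$
(y_i-b_i)^T\nabla_{y_i}\Psi\ge(10^7-4-2\cdot10^6)\|y_i-b_i\|,
$$

contradicting (12). Hence $\varphi_b$ is locally equal to a fixed $S\in\{0,1\}^T$. If $S=\mathbf 1$, we are done. Otherwise let $j=j(S)$, so that $\|y_j-b_j\|>7/40$ and, locally,

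$$
Q_b=10^3a_j^Tu+v^TR(y_j).
$$

Now (12) for $(u,a_j)$ gives $10^3\|u-a_j\|\le80+\frac1{20}$. Thus $\|u-a_j\|<1/10$, and $P_b=b_j^Tv$ locally.

If $\|y_j\|\ge3$, the well of $y_j$ vanishes nearby and $y_j^T\nabla_{y_j}\Psi\ge(3-2.6)\|y_j\|$. This contradicts (12) for $(y_j,0)$. So $R$ is also the identity near $y_j$. Writing $\bar v=v-b_j$ and $\bar y=y_j-b_j$, we get

$$
\nabla_v\Psi=2\bar v-\bar y,\qquad \nabla_{y_j}\Psi=\bar y-\bar v-10^6\nabla h(\bar y).
$$

Using (9) and applying (12) to $(v,b_j)$ and $(y_j,b_j)$ yields

$$
2\|\bar v\|\le\|\bar y\|+\tfrac1{20},\qquad \|\bar y\|\le\|\bar v\|+\tfrac1{20}.
$$

Hence $\|\bar y\|\le3/20<7/40$, a contradiction. $\square$

### 3.3 Masking the hint with one equality

Let $e\in\mathbb R^{2p}$ be the unit vector with all components equal to $(2p)^{-1/2}$. We embed (10) in two problems whose gradients have a component of order $M$ along $e$ wherever the hint is present.

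**Problem E (equality alone).** Let $M=\sqrt T$. The variables are $z$, $y$ and a scalar $z_+$, all free, and $x_0=0$. Set

$$
c=e^Tz+z_+,\qquad \zeta=\theta(|c|),\qquad f_b=M^2H(1+c/M)+\Phi_b-\zeta P_b. \tag{13}
$$

The first term contributes $M^2/2$ to the initial gap, which is why $M$ is limited to $\sqrt T$.

**Problem G (equality and bounds).** Let $\sqrt T\le M\le T$. The variables are $z$, $y$ and scalars $t,z_+,z_-$, all nonnegative. At $x_0$, we have $z_+=4$ and all other variables vanish. Set

$$
\begin{gathered}
c=e^Tz+z_+-z_--4,\qquad s=e^Tz+z_++z_-,\qquad \zeta=\theta(s/6)\big(1-\theta(t/M)\big),\\
f_b=M^2\operatorname{sat}(t/M)\operatorname{sat}(s/M)+10H(t-\tfrac52M)+10z_-+\Phi_b-\zeta P_b.
\end{gathered} \tag{14}
$$

The first term equals $ts$ when $t,s\le3M$. The bounds make it nonnegative, so a multiplier of order $M$ now costs only $\mathcal O(M)$ in the initial gap.

In both problems $c$ is affine and independent of $b$, with $\|J\|\le\sqrt3$. AS.4 holds by moving $z_+$ in Problem E, and by increasing $z_+$ or $z_-$ in Problem G. The remaining regularity estimates are proved in the appendix.

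**Lemma 3.5.** There is an absolute constant $\ell\ge1$ such that, in both problems, $\nabla f_b$ is $\ell$-Lipschitz on $\mathcal X$ and

$$
f_b(x_0)-\inf_{\mathcal X}f_b\le\ell T,\qquad \|\nabla f_b(x_0)\|\le\ell\sqrt T,\qquad \sup_{\mathcal X}\|\nabla f_b\|\le\ell M.
$$

We next verify that the embedding creates no easy critical points.

**Lemma 3.6.** In both problems, if $x\in\mathcal X$ satisfies $\gamma(x)\le1/50$ and $|c(x)|\le1/50$, then $\|y_i-b_i\|<1/8$ for every $i$.

**Proof.** Given a block $w$ and a target $a$, let $d$ move $w$ by $a-w$, and adjust $z_+$ so that $e^Tz+z_+$ is unchanged. Then $Jd=0$ and $\|d\|\le\sqrt2\|a-w\|$. The quantities $c$ and $\zeta$ (and $s$ and $t$ in Problem G) are constant along $d$. Since $\sqrt2/50<1/20$, inequality (12) holds with $\zeta=\zeta(x)$ whenever $d\in\mathcal T(x)$.

In Problem E every such $d$ is admissible and $\zeta(x)=1$, so Lemma 3.4 applies.

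In Problem G the targets are nonnegative, so $d$ is admissible if $z_+>0$. It is also admissible if $a=0$, because $z_+$ then does not decrease. The first part of Lemma 3.4 thus gives $\|z\|<3$, and

$$
z_+=4+z_-+c-e^Tz>0.
$$

Hence (12) holds for all blocks and targets. It remains to prove that $\zeta(x)=1$.

If $z_->0$, decreasing $z_+$ and $z_-$ at unit rate is admissible and preserves $c$. The derivative of $f_b$ in this direction is at most $-10+2|P_b\,\partial_s\zeta|\le-10+8/3$, contradicting $\gamma(x)\le1/50$. So $z_-=0$ and $s=4+c\in[3,5]$. It follows that

$$
|\partial_tf_b-10H'(t-\tfrac52M)|\le5+8/M\le6.
$$

If $|t-\frac52M|\ge1$, moving $t$ towards $\frac52M$ would lower $f_b$ at rate at least $4$, which is again impossible. Thus $t>2M$ and $\zeta(x)=1$. $\square$

Let $f_b^0=f_b+\zeta P_b$ be the objective with the hint removed. The two gradients are close in the componentwise relative sense, at feasible and infeasible points alike.

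**Lemma 3.7.** There is an absolute constant $\kappa_r\ge1$ such that, in both problems and at every $x\in\mathcal X$,

$$
\partial_if_b(x)=(1+r_i)\,\partial_if_b^0(x)\quad(i=1,\dots,n),\qquad\text{with}\quad \sum_ir_i^2\le\frac{\kappa_r\,p}{M^2}\le\frac14 .
$$

**Proof.** The vector $\nabla(\zeta P_b)$ has norm $\mathcal O(1)$ and no $y$-component. It vanishes unless $|c|\le2$ in Problem E, and unless $t\ge M$ and $s\le12$ in Problem G. We take $r_i=0$ for every component in which it vanishes.

In the regions just described, the first term of $f_b^0$ has derivative at least $M-2$ with respect to $c$ (Problem E) or $s$ (Problem G). By (11), $\|\nabla_z\Phi_b\|=\mathcal O(1)$. So the partial derivatives of $f_b^0$ with respect to $z_\pm$ and to the components of $z$ are all at least

$$
\frac{M-2}{\sqrt{2p}}-\mathcal O(1)\ge\frac{M}{2\sqrt p},
$$

because $M^2/p\ge T/p$ is large. These components contribute $\mathcal O(p/M^2)$ to the sum.

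Finally, in Problem G, $|\partial_t(\zeta P_b)|\le8/M$, and this derivative vanishes unless $t\in[M,2M]$ and $s\le12$. There $\partial_tf_b^0=s-40\le-28$. The contribution of $t$ is therefore at most $M^{-2}$. The last inequality of the lemma holds because $T/p$ is large. $\square$

### 3.4 Sample complexity

Say that a point *hits* key $i$ if $\|y_i-b_i\|\le1/5$.

**Lemma 3.8.** Let $b$ be uniformly distributed on $\mathcal A^T$, and run any method on Problem E or G in the noisy model with budget

$$
N\le\frac{\sigma^2TM^2}{128\,\kappa_r}.
$$

Let $\mathcal E$ be the event that each key is hit by at least one of the $N+1$ points. Then $\mathcal E$ has probability less than $1/2$.

**Proof.** Let $\mathbb P$ be the joint law of $b$, the seed and the answers. Let $\mathbb P^0$ be the same law when the answers are generated from $f_b^0$.

We first bound $\mathbb P^0(\mathcal E)$ by counting. Fix the seed and all Gaussian variables in (3). For each $b$ for which $\mathcal E$ occurs, let $k_i\in\{1,\dots,N+1\}$ be the index of the first point that hits key $i$. We claim that $(k_1,\dots,k_T)$ determines $b$.

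Suppose that $b$ and $b'$ have the same indices and that the first $k$ points of their runs agree. If $k_i\le k$, then $b_i$ and $b_i'$ lie within $1/5$ of the same vector, so they are equal. If $k_i>k$, the $i$-th well and flag vanish near the $k$-th point for both $b$ and $b'$. Since $f_b^0$ depends on $b$ only through wells and flags, $f_b^0=f_{b'}^0$ near that point. The answers therefore agree, and so do the next points. Induction on $k$ proves the claim. As $N+1\le T^3+1\le e^{p/16}$, we conclude that

$$
\mathbb P^0(\mathcal E)\le\Big(\frac{N+1}{|\mathcal A|}\Big)^T\le e^{-pT/16}. \tag{15}
$$

We now compare the two laws. For $\mu\ne0$ and $|r|\le1/2$, the Kullback–Leibler divergence of $\mathcal N\big((1+r)\mu,\sigma^2(1+r)^2\mu^2\big)$ from $\mathcal N(\mu,\sigma^2\mu^2)$ is

$$
r-\log(1+r)+\frac{r^2}2+\frac{r^2}{2\sigma^2}\le\frac{2r^2}{\sigma^2}.
$$

Components in which both gradients vanish contribute nothing. Lemma 3.7 and the chain rule give $\mathrm{KL}(\mathbb P\,\|\,\mathbb P^0)\le2\kappa_rNp/(\sigma^2M^2)$. The data-processing inequality, applied to the indicator of $\mathcal E$, gives

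$$
\mathbb P(\mathcal E)\log\frac1{\mathbb P^0(\mathcal E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P^0)+\log2 .
$$

Combining this with (15), we obtain

$$
\mathbb P(\mathcal E)\le\frac{32\kappa_rN}{\sigma^2TM^2}+\frac{16\log2}{pT}<\frac12 .\qquad\square
$$

Rescaling turns this into a statement about $\epsilon$-critical points.

**Lemma 3.9.** Let $\epsilon$ be below a small absolute constant. Under AS.0–AS.4, the complexity in the noisy model is $\Omega(\sigma^2\epsilon^{-4})$ for equalities alone and either measure. It is $\Omega(\sigma^2\epsilon^{-4}\min[\kappa_g,\epsilon^{-1}]^2)$ for $\mathcal I=\{1,\dots,n\}$ and the measure $\pi$.

**Proof.** Put $\tau=100\,\ell\epsilon$ and $T=\lfloor\tau^{-2}\rfloor$. In Problem G take $M=\min[\kappa_g/\tau,T]$, which is at least $\sqrt T$. Replace $f_b$, $c$ and $x_0$ by

$$
\frac{\tau^2}{\ell}f_b(x/\tau),\qquad \tau c(x/\tau),\qquad \tau x_0 .
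$$

By Lemma 3.5, the new gradient is 1-Lipschitz and has norm at most $\tau M\le\kappa_g$. The initial gap and the initial gradient norm are at most one. The Jacobian is unchanged, so AS.0–AS.4 hold. A sample for the new problem is a known multiple of a sample for the old one.

Let $x$ be $\epsilon$-critical for $\pi$, which equals $\chi$ in Problem E, and let $x^+$ be as in Lemma 2.1. In the unscaled problem,

$$
\gamma(x^+/\tau)\le2\epsilon\ell/\tau=\tfrac1{50},\qquad |c(x^+/\tau)|\le\tfrac1{100},\qquad \|x^+/\tau-x/\tau\|\le\tfrac1{100}.
$$

Since $\frac18+\frac1{100}<\frac15$, Lemma 3.6 shows that $x/\tau$ hits every key. By Lemma 3.8, a method that succeeds with probability at least $1/2$ for every $b$ needs $\Omega(\sigma^2TM^2)$ samples. Finally, $T=\Theta(\epsilon^{-2})$, while $M=\Theta(\epsilon^{-1})$ in Problem E and $M=\Theta(\epsilon^{-1}\min[\kappa_g,\epsilon^{-1}])$ in Problem G. $\square$

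### 3.5 Complexity with exact data

Without noise, a large multiplier is still harmful, because it magnifies the curvature of a nonlinear constraint. We use the following result of [5, Section 5], after adding a constant to their function.

*There is an absolute constant $\kappa_0\ge1$ with the following property. For every integer $T\ge1$ there is a random smooth function $F(y)=\frac1{10}\|y\|^2+F_1(y)$ on some Euclidean space, with $\kappa_0$-Lipschitz gradient, $0\le F_1\le\kappa_0T$ and $\|\nabla F_1\|\le\kappa_0\sqrt T$. For any randomized method querying values and gradients of $F$, with probability at least $3/4$ all of its first $T$ points satisfy $\|\nabla F\|>1/2$.*

**Lemma 3.10.** Let $\epsilon$ be below a small absolute constant. Under AS.0–AS.4 with $\kappa_g=\infty$, the complexity in the exact model is $\Omega(\epsilon^{-3})$ for either measure. This holds with one equality, three bounds and a known quadratic objective.

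**Proof.** Put $\nu=80\kappa_0\epsilon$, $\tau=34\kappa_0\epsilon\nu$ and $T=\lfloor\epsilon/\tau^2\rfloor=\Theta(\epsilon^{-3})$. The function $\psi(y)=\tau^2F(y/\tau)/\kappa_0$ is nonnegative with 1-Lipschitz gradient, so $\|\nabla\psi\|^2\le2\psi$. It is the sum of $\|y\|^2/(10\kappa_0)$ and a function with values in $[0,\epsilon]$ and gradient norm at most $\sqrt\epsilon$. Hence $\|y\|\le5\kappa_0(\|\nabla\psi\|+\sqrt\epsilon)$ and

$$
\psi\le6\kappa_0(\epsilon+\|\nabla\psi\|^2). \tag{16}
$$

Let $q=9\epsilon+\sqrt{1+\psi}-1$. From $\|\nabla\psi\|^2\le2\psi$ we get $\|\nabla q\|^2\le1/2$ and $\|\nabla^2q\|\le1$. With $t,z_+,z_-\ge0$ and $y$ free, define

$$
f=\tfrac12(1+t)(z_++z_-)+\tfrac14(1-\nu t)^2,\qquad c=z_+-z_--q(y).
$$

Start from $z_+=q(0)$, with all other variables zero. Then $f\ge0$ on $\mathcal X$, $f(x_0)\le1$ and $\|\nabla^2f\|\le1$, and AS.0–AS.4 hold with $\kappa_g=\infty$.

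Let $x$ be $\epsilon$-critical. In the convex problem defining $\omega(x)$, the constraint $Jd=0$ has a multiplier $\lambda$, since admissible unit moves give $Jd=\pm1$. So $\omega(x)$ is unchanged if this constraint is dropped and $g$ is replaced by $r=g+\lambda J^T$. Consequently $\|r_y\|\le\epsilon$ and, for $i\in\mathcal I$,

$$
r_i\ge-\epsilon,\qquad\text{and}\qquad r_i\min[x_i,1]\le\epsilon\ \text{ (for }\chi)\quad\text{or}\quad \min[r_i,x_i]\le\epsilon\ \text{ (for }\pi). \tag{17}
$$

The components of $r$ for $z_\pm$ are $r_\pm=\frac12(1+t)\pm\lambda$. Since $z_+\ge q+c\ge8\epsilon$, (17) gives $r_+\le1/8$. Thus $-\lambda\ge\frac38(1+t)$ and $r_-\ge7/8$, and (17) gives $z_-\le2\epsilon$. From $r_y=-\lambda\nabla q$ we obtain

$$
\|\nabla\psi\|=2\sqrt{1+\psi}\,\|\nabla q\|\le\frac{6\epsilon\sqrt{1+\psi}}{1+t}. \tag{18}
$$

For small $\epsilon$, (16) and (18) imply $\psi\le12\kappa_0\epsilon\le1$. Hence

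$$
z_++z_-=c+q+2z_-\le(14+6\kappa_0)\epsilon\le\nu/4.
$$

The inequality $r_t=\frac12(z_++z_-)-\frac\nu2(1-\nu t)\ge-\epsilon$ now forces $t\ge1/(2\nu)$. Substituting in (18) gives $\|\nabla\psi\|\le17\epsilon\nu$, that is, $\|\nabla F(y/\tau)\|\le1/2$.

Each evaluation of $(g,c,J)$ can be simulated by one query to $F$. Allowing one query for $x_0$ and one for the output, a successful method must have $N+2>T$. $\square$

### 3.6 Combined complexity

We can now state the main results.

**Theorem 3.11 (noisy gradients).** There is an absolute constant $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, $\epsilon\le\sigma\le1$ and $\kappa_g\in[2,\infty]$. Consider problems satisfying AS.0–AS.4, with known constraints and gradient samples (3).

1. For bounds alone in dimension $n$, the complexity is $\mathcal O\big(\epsilon^{-2}(1+\sigma^2\log(n/\epsilon))\big)$ for either measure.
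2. For equalities alone, it is $\Theta(\sigma^2\epsilon^{-4})$ for either measure.
3. In the general case with the measure $\chi$, it is $\Omega(\sigma^2\epsilon^{-4})$, and it is $\mathcal O(\sigma^2\epsilon^{-4}\log(n/\epsilon))$ in dimension $n$.
4. In the general case with the measure $\pi$, it is
$$\Theta\big(\sigma^2\epsilon^{-4}\min[\kappa_g,\epsilon^{-1}]^2\big),$$
and thus $\Theta(\sigma^2\epsilon^{-6})$ when $\kappa_g=\infty$.

The lower bounds hold for problems with one affine equality in a dimension $n=\Theta(\epsilon^{-2}\log(1/\epsilon))$.

**Proof.** Algorithm 2.1 uses $KB$ samples. The upper bounds follow from Lemma 3.2, since $\epsilon^{-2}\le\sigma^2\epsilon^{-4}$. The lower bounds follow from Lemma 3.9, since the general case includes equalities alone. Problems E and G have at most $(T+2)p+3$ variables. $\square$

**Theorem 3.12 (exact data).** Let $0<\epsilon\le\epsilon_0$ and consider problems of arbitrary dimension satisfying AS.0–AS.4, with either measure. The complexity in evaluations of $(g,c,J)$ is $\mathcal O(\epsilon^{-2})$ for bounds alone and for equalities alone, and $\mathcal O(\epsilon^{-2}\min[\kappa_g,\epsilon^{-1}])$ in general. If $\kappa_g=\infty$, the complexities of these three classes are $\Theta(\epsilon^{-2})$, $\Theta(\epsilon^{-2})$ and $\Theta(\epsilon^{-3})$.

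**Proof.** Combine Lemmas 3.3 and 3.10 with the unconstrained lower bound of [5]. $\square$

The bound of [5] also applies in the noisy model when $\kappa_g=\infty$, because a method given exact gradients can add the noise itself. This completes Table 1.

Our proofs show that, with probability greater than $1/2$, none of the queried points is $\epsilon$-critical. They therefore also limit the averages considered in [3]. For fixed $\sigma$ and one sample per iteration, no dimension-free guarantee on the average of $\pi+\|c\|$ over $k$ iterates can have a better order than $k^{-1/4}$ with bounded gradients, or $k^{-1/6}$ without them.

## 4 An illustration with ADIC

The preceding lower bounds use large dimensions. For ADIC itself, the gradient bound is already needed in dimension three.

We recall the iteration from [3]. The dual measure $\omega_{T,k}$ is either $\pi(x_k)$ or the $\infty$-norm version of $\chi(x_k)$. The primal measure is $\omega_{N,k}=|c_k^TJ_kd_{N,k}|$, where $d_{N,k}$ minimizes $c_k^TJ_kd$ subject to $x_k+d\ge0$ and $\|d\|_\infty\le1$. Let

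$$
\alpha_k=\frac{\eta}{\sqrt{\varsigma+\Gamma_k+\omega_{T,k}^2}},
$$

where $\Gamma_k$ is the sum of $\omega_{T,j}^2$ over earlier tangential iterations. If $\omega_{N,k}\le\beta\alpha_k\omega_{T,k}$, ADIC takes one of three tangential steps:

- **LP:** the minimizer of $g_k^Td$ over $\mathcal D(x_k)$ subject to $\|d\|_\infty\le\alpha_k\omega_{T,k}$;
- **BK:** the minimizer for radius one, rescaled to $\infty$-norm $\alpha_k\omega_{T,k}$;
- **PR:** the step $\min[\alpha_k,1]\,d_\pi(x_k)$, used with the measure $\pi$.

Otherwise it takes a normal step. This step must preserve $x\ge0$, have length at most $\theta_N\omega_{N,k}$, and lower $\frac12\|c\|^2$ by at least $\kappa_n\omega_{N,k}^2$. A normal step is optional at tangential iterations, and we omit it there.

**Theorem 4.1.** Let $\eta,\beta>0$, $\varsigma\in(0,\frac12]$, $\theta_N\ge1$ and $\kappa_n\in(0,\frac15]$. For each of the three variants there is a problem on the nonnegative orthant of $\mathbb R^3$ with the following properties.

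1. The objective is bilinear and nonnegative. There is one equality, whose Jacobian is bounded, Lipschitz continuous and of norm at least one, and $\omega_N\ge|c|$ everywhere.
2. From a suitable feasible point, ADIC with normal steps $\frac12\omega_{N,k}d_{N,k}$, taken only when mandatory, satisfies the requirements above and gives $|c_k|\le\frac12$ and $0.9\le\omega_{T,k}\le1.5$ for all $k$.

**Proof.** Let $f=t(z_++z_-)$ and $c=z_+-z_--q(t)$. As in the examples of [6], we first prescribe the data at the iterates,

$$
q(t_k)=1,\qquad q'(t_k)=-2/t_k,
$$

and then interpolate. Put $j_0=\lceil64\beta^2\eta^2\rceil$, $t_0=\max[6,8\eta j_0]$ and $x_0=(t_0,1,0)$.

We show by induction that $x_k=(t_k,z_k,0)$ with $t_k\ge t_0$ and $z_k\in[\frac12,1]$. At such a point,

$$
g_k=(z_k,t_k,t_k),\qquad J_k=(2/t_k,1,-1),\qquad c_k=z_k-1.
$$

Write $\Delta_k=t_{k+1}-t_k$ and $w_k=(1,-2/t_k,0)$.

Every $d\in\mathcal D(x_k)$ has the form $d_tw_k+d_-(0,1,1)$ with $d_-\ge0$, and then $g_k^Td=-(2-z_k)d_t+2t_kd_-$. The linear programs are therefore solved by multiples of $w_k$, and their measure equals $2-z_k$. Likewise, $d_\pi(x_k)=(2-z_k)w_k/\|w_k\|^2$. The choice of $t_0$ ensures that these vectors respect $z_+\ge0$. Since $1\le\|w_k\|^2\le10/9$, all variants have $\omega_{T,k}\in[0.9,1.5]$. Their tangential steps are $\Delta_kw_k$, with

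$$
0.9\min[\alpha_k,1]\le\Delta_k\le\eta .
$$

At a normal iteration $c_k<0$, so $d_{N,k}=(1,1,0)$ and $\omega_{N,k}=|c_k|(1+2/t_k)\le\frac43|c_k|$. The step has $\Delta_k=\frac12\omega_{N,k}>0.45\,\beta\alpha_k$, and it gives $c_{k+1}=c_k+\Delta_k\in[\frac12c_k,0]$. Its length is at most $\omega_{N,k}$, and it lowers $\frac12c^2$ by at least $\frac38c_k^2\ge\frac15\omega_{N,k}^2$. It is thus admissible, and it keeps $z_{k+1}$ in $[z_k,1]$.

Each tangential step lowers $z_k$ by at most $2\eta/t_0\le1/(4j_0)$. The first $j_0$ of them therefore leave $z_k\ge3/4$. At any later one, the switching condition gives $|c_k|\le2\beta\eta/\sqrt{j_0}\le1/4$, so $z_{k+1}\ge1/2$. This completes the induction.

Since $\Gamma_k\le2.25k$, we have $\alpha_k\ge\eta/(2\sqrt{k+1})$. With $\kappa=\frac15\min[1,\beta]\min[1,\eta]$, it follows that

$$
\Delta_k\ge\frac{\kappa}{\sqrt{k+1}},\qquad t_k\ge6+\kappa\sqrt k\ge\kappa\sqrt{k+1},\qquad t_k\Delta_k\ge\kappa^2 .
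$$

In particular $t_k\to\infty$. Define $q$ by cubic Hermite interpolation on each $[t_k,t_{k+1}]$, and extend it affinely for $t\le t_0$. The end values on each interval are equal, so $|q'|\le4/t_k$ and $|q''|\le12/(t_k\Delta_k)\le12/\kappa^2$ there. Hence $J$ is bounded and Lipschitz continuous. Its entries $\pm1$ give $\|J\|\ge1$ and $\omega_N\ge|c|$. $\square$

Along this run the constraint value and both measures remain bounded. Among the quantities that [3] assumes bounded, only the gradient is not.

## 5 Conclusions and perspectives

We have shown that the gradient bound in [3] cannot be removed. Without it, ADIC may fail to converge, and the best dimension-free complexity of any method is of order $\epsilon^{-3}$, although each type of constraint alone permits $\epsilon^{-2}$. We have also shown that componentwise relative noise, which costs at most a logarithmic factor with bounds alone, raises the order to $\epsilon^{-4}$ as soon as one affine equality is present. Adding bounds raises it to $\epsilon^{-6}$ for the projection measure when gradients are unbounded. The linear-optimization measure escapes this last increase. These are worst-case statements as $\epsilon\to0$, and they do not conflict with good behaviour on test problems at moderate accuracy.

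Several points are left open. We do not know whether the logarithmic factors in Theorem 3.11 are necessary, and we have not determined the exponents in fixed dimension. The algorithms of Section 2 also use knowledge of the problem constants. It would be useful to attain the same orders with adaptive stepsizes and inexpensive subproblems, as in ADIC.

## Appendix: Proof of Lemma 3.5

Call a map *tame* if it is $C^2$ and its first two derivatives are bounded in operator norm by absolute constants. Compositions of tame maps are tame, and so are products and inner products of bounded tame maps. A finite sum of uniformly tame functions with pairwise disjoint closed supports is also tame, since at most one term is nonzero near any point.

1. Let $\psi$ be a fixed $C^2$ function, constant near zero, with bounded first and second derivatives. The Hessian of $\psi(\|w\|)$ has eigenvalues $\psi''(r)$ and $\psi'(r)/r$, where $r=\|w\|$. This function is therefore tame in every dimension. This covers $h$, $\varphi$ and $\theta(5\|\cdot\|)$.

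2. We have $R(w)=\psi(\|w\|)w$ with $\psi(r)=\operatorname{sat}(r)/r$. The eigenvalues of $R'$ are $\operatorname{sat}'(r)$ and $\psi(r)$, both in $[0,1]$. The norm of $R''$ is at most $3|\psi'(r)|+r|\psi''(r)|$. This is bounded, because $\psi=1$ for $r\le3$ and $\psi$ is a multiple of $1/r$ for $r\ge4$. So $R$ is bounded and tame.

3. The components of $\varphi_b$ depend on distinct blocks. For directions $d,d'$ with blocks $d_i,d_i'$, we thus have
$$\|\varphi_b'[d]\|^2\le\mathcal O(1)\sum_i\|d_i\|^2,\qquad \|\varphi_b''[d,d']\|^2\le\mathcal O(1)\sum_i\|d_i\|^2\|d_i'\|^2\le\mathcal O(1)\|d\|^2\|d'\|^2 .$$
So $\varphi_b$ is tame. Closed balls of radius $2/5$ around the points of $\{0,1\}^T$ are disjoint, as are those of radius $1/5$ around the addresses. Hence $Q_b$ and $P_b$ are bounded and tame.

4. The gradient of $H$ is 1-Lipschitz with norm at most $4$, and $H\ge0$. The terms of $\Phi_b+Q_b$ are separable by blocks. Therefore $\nabla\Phi_b$ is $\mathcal O(1)$-Lipschitz, $\|\nabla\Phi_b\|=\mathcal O(\sqrt T)$ and $\Phi_b(0)-\inf\Phi_b=\mathcal O(T)$. In both problems $\zeta$ is bounded and tame, and so is $\zeta P_b$.

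5. In Problem E, the term $M^2H(1+c/M)$ is nonnegative and equals $T/2$ at $x_0$. Its gradient is 2-Lipschitz and has norm $\mathcal O(M)=\mathcal O(\sqrt T)$.

6. In Problem G, we have $t,s\ge0$ on $\mathcal X$, and $\operatorname{sat}$ is bounded and tame on $[0,\infty)$. The sum of the first three terms of $f_b$ in (14) is thus nonnegative on $\mathcal X$, with an $\mathcal O(1)$-Lipschitz gradient of norm $\mathcal O(M)$. At $x_0$, where $t=0$ and $s=4$, its value is at most $100M\le100T$ and its gradient has norm $36$.

Adding these estimates and using $M\ge\sqrt T$ proves the lemma. $\square$
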